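# Largest degeneracy spectra and relevance in run filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run filter reads a ring of $n$ binary digits and reports the runs of ones whose positions and lengths belong to a prescribed list. The degeneracy of an output is the number of inputs producing it. For the complete input set, we ask how large the number $D$ of distinct degeneracies and the entropy $H[d]$ of the degeneracy (the relevance) can be.

Translation-invariant lists satisfy $\ln D\le\pi\sqrt{2n/3}+O(\ln n)$. We prove that this bound is attained with probability one when the run lengths are chosen by fair coin tosses, and also when the filter for single ones is supplemented with a suitable sparse random set of long runs. In these cases all but finitely many "prime degeneracies" contain a new ordinary prime factor. The corresponding question for the unsupplemented filter remains open.

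Over arbitrary lists, the maxima of $H[d]$ and of $\ln D$ both equal $(2+o(1))\,n\ln\ln n/\log_2 n$. Lists with exactly $n$ entries asymptotically reach at least half of this value. The $n$ entries describing single ones, proposed earlier as the most informative choice, give only $H[d]=O(\ln^2 n)$.

## I. Introduction

A filter sends many inputs to each of its outputs, and their number $d$ varies from one output to another. The entropy of $d$, called the relevance, has been put forward as a measure of how informative a representation is [1,2]. It is therefore natural to ask how large the relevance can be within a given class of filters.

Baxter, da Costa, Dorogovtsev, and Mendes [3] introduced a model in which degeneracies can be computed exactly. Their filter marks the isolated ones in a ring of $n$ digits. They showed that the degeneracy of an output is a product of *prime degeneracies*, one for each gap between marks.

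They made three further statements on numerical or heuristic grounds. First, apart from $4=2^2$, no prime degeneracy is a product of smaller ones. Second, the number of distinct degeneracies is close to $p(n)/n$, where $p(n)$ counts integer partitions, and so grows roughly as $e^{\pi\sqrt{2n/3}}$. Third, suppose that one may observe any $n$ of the variables $s_i^l$, each indicating a run of $l$ ones at position $i$. Then the variables with $l=1$ have the largest relevance. Their later work [4] extends the computations to other graphs and again favors the shortest run.

Here we determine how much can be obtained from these variables. For translation-invariant selections, we prove that the partition count is a sharp bound, up to a power of $n$. It is attained almost surely by random sets of run lengths, for which we also prove primality with finitely many exceptions and find the leading term of the relevance.

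For arbitrary selections we prove

$$\max H[d]\sim\max\ln D\sim\frac{2n\ln\ln n}{\log_2 n}.$$

With exactly $n$ variables we reach half of this value asymptotically, whereas the variables with $l=1$ have relevance $O(\ln^2 n)$. Thus the third statement fails for large $n$. We do not settle the first two for the bare filter of Ref. [3].

The appearance of a new prime factor in every late term is classical for Lucas-type sequences [5]. For recurrences of higher order, the closest work we know is Ref. [6], which bounds the number of multiplicatively dependent tuples of a fixed size. A degeneracy, however, has an unbounded number of factors.

Our proofs borrow three ideas. We split common prime factors by size, as in the sieve of Ekedahl and Poonen [7]. We use Fourier estimates for sums of random digits, as in Refs. [8]. The construction of optimal selections relies on the theorem of Matomäki and Radziwiłł [9] on short intervals.

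Section II defines the filters. In Sec. III we prove the primality property for random sets of lengths, and in Sec. IV we deduce their spectrum size and relevance. Section V gives the upper bound for arbitrary selections, and Sec. VI constructs selections that meet it. Section VII discusses what remains open. Two technical estimates are derived in the Appendices.

## II. Run filters and their degeneracies

The input $x$ is uniformly distributed over the $2^n$ binary rings of length $n$. For $1\le l\le n-1$, put $s_i^l=1$ if $x_{i-1}x_i\cdots x_{i+l}=01^l0$, and $s_i^l=0$ otherwise. A *selection* is a set of these variables, and the output is the list of their values. A selected variable equal to one *fires*, and its run is *detected*. We omit the extra variable of Ref. [3] that separates the two constant inputs, since it affects only the output in which nothing fires.

Let $d(x)$ be the number of inputs with the same output as $x$. We write $D$ for the number of values of $d$, and $H[d]$ for its entropy in nats. Clearly $H[d]\le\ln D$. Throughout, $c$ denotes a positive constant that may change from line to line.

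Suppose that some variable fires. A *gap* is the arc from the zero closing one detected run to the zero opening the next. Its length $\ell\ge0$ is the distance between these zeroes. No run crosses a zero, so the gaps can be filled independently. As in Ref. [3], this gives

$$d=\prod_{\text{gaps }I}u(I),\qquad 1\le u(I)\le 2^{\ell(I)},\tag{1}$$

where $u(I)$ counts the fillings of $I$ in which nothing fires. For a given selection, $u(I)$ depends only on the arc $I$.

A *bank* is a translation-invariant selection. It is specified by a nonempty set $\Lambda$ of positive integers and contains all $s_i^l$ with $l\in\Lambda$. For a bank, $u(I)=u_\ell$ depends only on the length of $I$. These numbers are the prime degeneracies.

Put $a_1=1$. For $j\ge2$, put $a_j=0$ if $j-1\in\Lambda$ and $a_j=1$ otherwise. Listing the distances between successive zeroes of a gap gives

$$U(\xi)=\sum_{\ell\ge0}u_\ell\xi^\ell=\frac1{1-A(\xi)},\qquad A(\xi)=\sum_{j\ge1}a_j\xi^j.\tag{2}$$

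The filter of Ref. [3] is $\Lambda=\{1\}$, and its $\tilde d(\ell)$ is our $u_{\ell-1}$.

Define $z\in[1,2)$ by $A(1/z)=1$. Induction and the renewal theorem [10] give, respectively,

$$u_\ell\le z^\ell,\qquad \lim_{\ell\to\infty}u_\ell z^{-\ell}=\Big(\sum_j ja_jz^{-j}\Big)^{-1}>0.\tag{3}$$

## III. Prime degeneracies of random banks

Let each $l\ge1$ belong to $\Lambda$ independently with probability $\rho_l$, where

$$l^{-1/20}\le\rho_l\le1-l^{-1/20}\quad\text{for all sufficiently large }l.\tag{4}$$

We call this a *random bank*. One example is $\rho_l=1/2$. Another consists of the length $1$ together with lengths $l>l_0$ chosen with probability $l^{-1/20}$, where $l_0$ is arbitrary. This adds to the filter of Ref. [3] a set of long runs of density zero.

In this section we prove the following property.

**(P)** *For a random bank, with probability one, every $u_\ell$ with sufficiently large $\ell$ has a prime factor greater than $\ell^4$ that divides none of $u_0,\dots,u_{\ell-1}$.*

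Almost surely there is a first index $g\ge2$ with $a_g=1$. We condition on its value and allow constants to depend on it. By the Borel–Cantelli lemma, it suffices to show that the property fails at $\ell$ with probability $O(\ell^{-2})$.

Write $U^2=\sum_i w_i\xi^i$, with $w_i=0$ for $i<0$. Since $u_g\ge2$ and $u_{i+g}\ge u_iu_g$, we have

$$u_{i+g}\ge2u_i,\qquad w_{i+g}\ge2w_i,\qquad 1\le w_i\le4^i,\qquad z\ge2^{1/g}\tag{5}$$

for $i\ge0$. Take $\ell$ large and set

$$J=\lceil\ell/2\rceil,\quad y=\ell^4,\quad k=\lceil\ell^{1/12}\rceil,\quad Q=e^{\ell^{1/10}},\quad\sigma=e^{-\ell^{1/30}}.$$

Adding a series $\Delta=O(\xi^j)$ to $A$ changes $U^r$ by $r\Delta U^{r+1}+O(\xi^{2j})$. Hence the late digits $a_j$ enter linearly:

$$u_m=u_m^0+\sum_{J<j\le\ell}a_jw_{m-j},\qquad m\le\ell.\tag{6}$$

Here $u_m^0$ and all the coefficients $w_{m-j}$ depend only on $a_1,\dots,a_J$.

For $3\ell/4<m\le\ell$, call the digits $a_m,a_{m-g},\dots,a_{m-(k-1)g}$ the *window* of $m$. By Eq. (5), its $2^k$ settings make distinct contributions to $u_m$, all lying in $[0,4^{gk})$. Since $4^{gk}<Q$, these contributions are distinct modulo every $q>Q$. Each setting has probability at most $(1-\ell^{-1/20})^k\le\sigma$.

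Outside an event of probability $O(\ell^{-2})$, the digits $a_1,\dots,a_J$ are such that the following two conditional estimates hold. If $q$ is odd or $q>Q$, then

$$\Pr\big[\,q\text{ divides }u_\ell\ \big|\ a_j,\ j\le3\ell/4\,\big]\le q^{-1}+\sigma.\tag{7}$$

If $q\le Q$ is odd and $3\ell/4<m<\ell$, then for every pair of residues $\mathbf v$,

$$\Pr\big[(u_m,u_\ell)\equiv\mathbf v\pmod q\big]\le2q^{-2}.\tag{8}$$

Equation (8) remains true when the window of $m$ is set to zero. For $q>Q$, Eq. (7) follows from the window of $\ell$. The other cases are proved in Appendix A. We fix such $a_1,\dots,a_J$ and proceed in four steps.

(i) *The number $u_\ell$ has a prime factor above $y$.* By Eq. (7), a power of two exceeding $Q$ divides $u_\ell$ with probability at most $Q^{-1}+\sigma$. A power exceeding $y^2$ of some odd prime $p\le y$ divides it with probability at most $y(y^{-2}+\sigma)$.

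Suppose that neither happens and that all prime factors are at most $y$. Since $u_\ell\ge2^{\lfloor\ell/g\rfloor}$, there are then at least $c\ell/\ln\ell$ distinct odd prime factors. The expected number of triples of distinct odd primes up to $y$ dividing $u_\ell$ is at most

$$\Big(\sum_{p\le y}\frac1p\Big)^3+y^3\sigma=O\big((\ln\ln\ell)^3\big).$$

Markov's inequality bounds the probability of this case by $\ell^{-3+o(1)}$.

(ii) *No prime above $y$ is shared with a distant term.* The numbers $u_m$ with $m\le3\ell/4$ have at most $\ell^2$ prime factors in total, and they are fixed by the conditioning in Eq. (7). So the probability that one of their prime factors above $y$ divides $u_\ell$ is at most $\ell^2(y^{-1}+\sigma)=O(\ell^{-2})$.

(iii) *No prime in $(y,Q]$ is shared with a nearby term.* Let $3\ell/4<m<\ell$. By Eq. (8), such a prime divides both $u_m$ and $u_\ell$ with probability at most $\sum_{p>y}2p^{-2}=O(\ell^{-4})$.

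(iv) *No prime above $Q$ is shared with a nearby term.* For the same $m$, write

$$(u_m,u_\ell)=Z+P_\omega.$$

Here $P_\omega$ is the contribution of the setting $\omega$ of the window of $m$, and $Z$ is independent of $\omega$. All coordinates of $Z$ and $P_\omega$ lie in $[0,2^\ell]$.

Given $Z$, call $\omega$ *bad* if a prime above $Q$ divides both coordinates of $Z+P_\omega$. Different bad settings need different primes, because their first coordinates differ modulo every such prime.

Order the settings by decreasing probability and cut the list into groups of $N=\ell^{10}$, the last group possibly smaller. We use Siegel's lemma [11]: at most $N$ homogeneous linear equations in $M\ge2N$ unknowns, with integer coefficients bounded by $C$, have a nonzero integer solution bounded by $MC$.

There are more than $2N$ monomials of degree at most $2\ell^5$ in two variables. So each group has a nonzero polynomial $F$ of at most this degree that vanishes at all its points $-P_\omega$. We may take the coefficients of $F$ to be coprime integers of size $e^{O(\ell^6)}$. The polynomial does not depend on $Z$.

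If the prime $p$ makes $\omega$ bad, then $Z\equiv-P_\omega\pmod p$, so $p$ divides $F(Z)$. Since $|F(Z)|\le e^{O(\ell^6)}$, a group with $F(Z)\ne0$ has only $O(\ell^6)$ bad settings.

To control the event $F(Z)=0$, take a prime $q\in[Q/2,Q]$. The polynomial $F$ is nonzero modulo $q$, so it has at most $2\ell^5q$ zeroes modulo $q$. Equation (8), applied to $Z$, gives $\Pr[F(Z)=0]=O(\ell^5/Q)$. There are at most $2^k$ groups, so with probability $1-O(\ell^{-4})$ none of their polynomials vanishes at $Z$.

A setting in the first group has probability at most $\sigma$. A setting in any later group has at most $1/N$ times the total probability of the preceding group. Hence, when no polynomial vanishes at $Z$, the bad settings have total probability

$$O(\ell^6)\,(\sigma+1/N)=O(\ell^{-4}).$$

Summing (iii) and (iv) over $m$ and adding (i) and (ii) gives $O(\ell^{-2})$. This proves (P).

## IV. Spectrum and relevance of banks

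*For a random bank, with probability one,*

$$\ln D=\pi\sqrt{2n/3}+O(\ln n),\tag{9}$$

$$H[d]=\frac{\ln^2n}{4\ln(2/z)}+O(\ln n\,\ln\ln n),\tag{10}$$

*with constants depending on the bank. Both upper bounds hold for every fixed bank, and the upper bound in Eq. (9) is uniform over all banks.*

In the proofs, $l_1=\min\Lambda$, $\kappa=l_1+1$, and $\lambda=\ln(2/z)$. For the lower bounds, $\ell_0$ denotes an index from which (P) holds.

(i) *Upper bound on $D$.* The positive gap lengths form a partition of an integer not exceeding $n$, and by Eq. (1) they determine $d$. Counting also the output in which nothing fires, we get $D\le(n+2)p(n)$. The Hardy–Ramanujan formula [12] gives $\ln p(n)=\pi\sqrt{2n/3}+O(\ln n)$.

(ii) *Lower bound on $D$.* Put $K=\ell_0+\kappa$ and take a partition of $n$ with all parts at least $K$. Replacing each part $\ell+\kappa$ by the word $1^{l_1}0^{\ell+1}$ gives an input of degeneracy $\prod u_\ell$. Different partitions give different products: consider the new prime of the largest $u_\ell$ whose multiplicities differ.

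To count these partitions, start from any partition of $n-K$. Merge its parts smaller than $K$, together with an additional $K$, into one part. The original can be recovered from the result and the multiplicities of the merged parts. Hence $D\ge p(n-K)/(n+1)^K$, which completes Eq. (9).

(iii) *Upper bound on $H[d]$.* Let $L=\lceil C\ln n\rceil$ with $C$ large. With probability $1-O(n^{-2})$, every $L$ consecutive sites contain the word $01^{l_1}0$. All runs and gaps are then shorter than $L$.

For $\ell<L$, let $\mu_\ell$ count the gaps of length $\ell$ lying between detected runs shorter than $L$. These counts determine $d$ outside the exceptional event. Since $d\le2^n$, it follows that $H[d]\le\sum_\ell H[\mu_\ell]+O(1)$.

Each $\mu_\ell$ is a sum of $n$ translates of an indicator that depends on $O(L)$ consecutive sites. Its mean is at most $u_\ell2^{-\ell}\le e^{-\lambda\ell}$, so $\operatorname{Var}\mu_\ell=O(nLe^{-\lambda\ell})$. An integer variable of variance $V$ has entropy at most $\frac12\ln[2\pi e(V+1/12)]$ [13]. Therefore

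$$H[d]\le\frac12\sum_{\ell<L}\ln\big(1+nLe^{-\lambda\ell}\big)+O(L)=\frac{\ln^2n}{4\lambda}+O(\ln n\ln\ln n).$$

(iv) *Lower bound on $H[d]$.* For each $\ell$ with $K\le\ell\le(\ln n-4\ln\ln n)/\lambda$, reserve $\lfloor cn/\ln^2n\rfloor$ arcs of $\ell+2\kappa+1$ sites. For small $c$, all these arcs can be taken disjoint.

Call an arc *special* if it begins and ends with $01^{l_1}0$ and the stretch between these two runs has one of two forms:

- a single gap of length $\ell$;
- a gap of length zero, a run of length $l_1$, and a gap of length $\ell-\kappa$.

These forms have $u_\ell$ and $u_{\ell-\kappa}$ fillings, respectively. By Eq. (3), an arc is special with probability at least $ce^{-\lambda\ell}$. By the Chernoff bound, with probability $1-O(1/n)$ every $\ell$ has $N_\ell\ge cne^{-\lambda\ell}/\ln^2n$ special arcs.

Condition on which arcs are special and on all sites outside them. Then

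$$d=d_0\prod_\ell\big(u_\ell/u_{\ell-\kappa}\big)^{B_\ell},$$

where $d_0$ is fixed. The $B_\ell$ are independent binomial variables with $N_\ell$ trials and, by Eq. (3), success probabilities bounded away from $0$ and $1$.

Property (P) shows, as in (ii), that $d$ determines every $B_\ell$. Each value of $B_\ell$ has probability $O(N_\ell^{-1/2})$, so its entropy is at least $\frac12\ln N_\ell-O(1)$. Summing over $\ell$ and using that conditioning cannot increase entropy completes Eq. (10).

For the filter $010$ we have $z=1.75488\ldots$, so step (iii) gives

$$H[d]\le1.92\,\ln^2n\quad\text{for large }n.\tag{11}$$

The coefficient in Eq. (10) increases with $z$. The filter $0110$, supplemented with random lengths beyond a large $l_0$, has $z$ close to $1.86676$ and a coefficient close to $3.63$. This fixed bank therefore eventually overtakes the filter $010$.

## V. A limit for arbitrary selections

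*Every selection, of any size, satisfies*

$$H[d]\le\ln D\le\frac{2n}{\log_2n}\,\big[\ln\ln n+O(1)\big].\tag{12}$$

To prove this, put $G=\lfloor\log_2(n/\ln^2n)\rfloor$. A gap of length at most $G$ contributes to Eq. (1) an integer not exceeding $n/\ln^2n$. Each such integer occurs at most $n$ times. So the product over the short gaps takes at most $(n+1)^{n/\ln^2n}$ values.

There are at most $n/G$ longer gaps. They are disjoint arcs, determined by the set of their left ends and the set of their right ends. Each set has at most $\sum_{j\le n/G}\binom nj\le(eG)^{n/G}$ possibilities. Thus

$$D\le1+(n+1)^{n/\ln^2n}\,(eG)^{2n/G},$$

which gives Eq. (12).

This count suggests how to attain the bound. Gaps of length about $\log_2n$ should fill almost the whole ring. Both ends of each gap should fluctuate, and the single integer $d$ should reveal all of these ends.

## VI. Constructing the most informative selections

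*For all large $n$ and every integer $v$ with $n\le v\le n\ln n$, some selection of exactly $v$ variables satisfies*

$$H[d]\ge\frac n{\log_2n}\Big[\ln\ln n+\ln\frac vn-O(\ln\ln\ln n)\Big].\tag{13}$$

For $v=\lfloor n\ln n\rfloor$ this matches Eq. (12) to leading order. For $v=n$ it gives half of that value.

Put $\varepsilon=1/\ln\ln n$ and

$$y=n^{1+\varepsilon},\quad L=\lceil(1+2\varepsilon)\log_2n\rceil,\quad t=\Big\lfloor\varepsilon^3\sqrt{\tfrac vn\ln n}\Big\rfloor,\quad b=\lfloor\log_2(\varepsilon t)\rfloor,\quad f=\lceil2\varepsilon^{-2}\rceil.$$

A *block* consists of a *core* of $L$ sites with an *arm* on each side. An arm has $t$ slots, numbered outward from the core. Each slot consists of a *spacer* of $f$ sites and, farther out, a *detector* of $b$ sites. Since $t\le\varepsilon^3\ln n$, the length of a block is

$$L+2t(f+b)=(1+O(\varepsilon))\log_2n.$$

In a block we select three kinds of variables. They are specified by nonnegative integers $X_0<\varepsilon2^L$ and $X_{ij}<2^{2f-1}$, where $1\le i,j\le t$.

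(i) For each detector, we select the variable that fires when its sites read $01^{b-2}0$.

(ii) For each power $2^e$ in the binary expansion of $X_0$, we select a *core run*. Its closing zero is the last site of the core, and exactly $e$ core sites precede its opening zero.

(iii) For each power $2^e$ in the binary expansion of $X_{ij}$, we write $e=e_1+e_2$ with $0\le e_1,e_2<f$ and select a *long run*. Its zeroes lie in left spacer $i$ and right spacer $j$. They leave $e_1$ and $e_2$ sites of these spacers on their outer sides.

All core runs and long runs contain the next-to-last site of the core, so at most one of them occurs.

Suppose that the innermost firing detectors are in left slot $i$ and right slot $j$. We call $(i,j)$ the *cell* of the block. Each cell has probability at most $4^{-b}$, and these probabilities do not depend on the integers $X$.

Put $B=2^f(2^b-1)$. The sites between the two firing detectors have

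$$T_{ij}=2^{L+2f}B^{i+j-2}$$

fillings in which no detector fires. Subtracting the fillings that contain a selected core run or long run leaves

$$P_{ij}=T_{ij}-2^{2f}X_0B^{i+j-2}-\sum_{i'\le i,\ j'\le j}X_{i'j'}B^{\,i-i'+j-j'}.\tag{14}$$

Indeed, a long run fills the inner detectors with ones, so they do not fire. It leaves $e_1+e_2$ free sites in its two spacers and a factor $B$ for each further slot.

The last sum in Eq. (14) lies in $[0,2^{2f}B^{i+j-2})$. Consequently, for large $n$,

$$\tfrac34T_{ij}\le P_{ij}\le T_{ij},\qquad 4n^{1+2\varepsilon}\le T_{ij}<y^2.\tag{15}$$

In particular, $P_{ij}$ has at most one prime factor above $y$.

Equation (14) is triangular in the $X_{ij}$, so we can adjust the $P_{ij}$ one after another. In Appendix B we use this to prove the following statement.

**(L)** *Let $\mathcal F$ be any set of at most $nt^2$ primes above $y$. The integers $X_0,X_{ij}$ can be chosen so that all cells, except a set of total probability $O(\varepsilon)$, carry distinct labels. The label of $(i,j)$ is a prime factor of $P_{ij}$ that exceeds $y$ and is not in $\mathcal F$.*

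Place as many consecutive blocks as fit in $(1-\varepsilon)n$ sites. Their number is $(1-O(\varepsilon))\,n/\log_2n$. Apply (L) to them in turn, taking for $\mathcal F$ the labels of the earlier blocks. All labels in the ring are then distinct.

A block uses at most $L+2t+2ft^2$ variables. The total is therefore at most $(1-\varepsilon)n+O(\varepsilon^4v)\le v$. The unused arc has at least $\varepsilon n$ sites, so it wholly contains more than $v$ variables. We add enough of them to make the total exactly $v$. Each selected variable reads only one block or the unused arc, so $d$ is the product of the degeneracies of these pieces.

Call a block *good* if a detector fires in each arm, its cell has a label, and no selected core run or long run occurs. An arm is silent with probability $(1-2^{-b})^t\le e^{-1/\varepsilon}$. A core run occurs with probability $X_02^{-L}<\varepsilon$, and a long run with probability at most $2^{-L}$. So each block is good with probability $1-O(\varepsilon)$.

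The degeneracy of a good block is $P_{ij}$ times powers of $2$ and of $2^b-1$, which come from the outer slots. Its only prime factor above $y$ is its label.

Condition on which blocks are good and on all sites outside them. Dividing $d$ by the factors that are now fixed, and factorizing the quotient, reveals the cell of every good block. These cells are conditionally independent, and each value has conditional probability at most $2\cdot4^{-b}$. Hence

$$H[d]\ge(1-O(\varepsilon))\,\frac n{\log_2n}\,(2b-1)\ln2.$$

Finally,

$$2b\ln2=\ln\ln n+\ln(v/n)-O(\ln\ln\ln n),\qquad \varepsilon b=O(1).$$

This proves Eq. (13).

## VII. Discussion and conclusions

The factorization found in Ref. [3] limits the spectrum of every run filter, and we have shown that these limits are attained to leading order. With translation invariance, a degeneracy records at most the lengths of the gaps, and the largest $\ln D$ is asymptotic to $\pi\sqrt{2n/3}$. Without it, a degeneracy can also record where the long gaps lie, and both $\ln D$ and $H[d]$ reach $(2+o(1))\,n\ln\ln n/\log_2n$. The relevance per site tends to zero for every sequence of run filters.

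Equations (11) and (13) show that a different choice of $n$ variables raises the relevance from $O(\ln^2n)$ to $n^{1-o(1)}$. Our estimates require very large $n$, and the selections are obtained by an existence argument. They do not conflict with the comparison of short patterns at $n=36$ in Refs. [3,4].

Two questions remain open. With exactly $n$ variables, we have located the optimal coefficient of $n\ln\ln n/\log_2n$ only between $1$ and $2$. Also, the proof of (P) uses infinitely many random lengths. We have not proved (P), or the lower bounds in Eqs. (9) and (10), for the bare filter $\Lambda=\{1\}$.

## Appendix A: Derivation of Eqs. (7) and (8)

We use the notation of Sec. III, and write $\|\cdot\|$ for the distance to the nearest integer. Let $q\le Q$ be odd, let $1\le h\le\ell$, and let $\alpha,\beta\in q^{-1}\mathbb Z$ with $\alpha\notin\mathbb Z$. Put $\theta_i=\alpha w_i+\beta w_{i-h}$.

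We first show that, with probability $1-O(\ell^{-2})$,

$$\sum_{0\le i<\ell/5}\|\theta_i\|^2\ge c\,\ell^{1/4}\tag{A1}$$

for all such $q,h,\alpha,\beta$ simultaneously. This event depends only on $a_1,\dots,a_J$.

(i) Write $U^3=\sum_r\tilde w_r\xi^r$, with $\tilde w_r=0$ for $r<0$, and put

$$\tau_r=2\alpha\tilde w_r+2\beta\tilde w_{r-h},\qquad R=\lceil2g\ell^{1/10}\rceil,\qquad\delta=\tfrac13(R+1)^{-3}.$$

We claim that $\|\tau_r\|\ge\delta$ for some $0\le r\le R$. The argument is a rounding device that goes back to Pisot [14].

Suppose otherwise. Let $\hat\tau_r$ be $\tau_r$ minus its nearest integer, and define

$$G(\xi)=(1-A(\xi))^3\sum_{r=0}^R\hat\tau_r\xi^r.$$

Up to degree $R$, the coefficients of $G$ are congruent modulo $1$ to those of $2\alpha+2\beta\xi^h$. They also have modulus at most $1/3$. So they vanish, except possibly in degrees $0$ and $h$. Since $q$ is odd, $|G(0)|\ge1/q$. In every degree $j$, the coefficient of $G$ has modulus at most $(j+1)^3$.

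The series $G-\xi G'/h$ has constant term $G(0)$ and no other term of degree at most $R$. It vanishes at $\xi=1/z\le2^{-1/g}$, because $A(1/z)=1$. Hence

$$\frac1Q\le|G(0)|\le\sum_{j>R}(j+1)^42^{-j/g}=O\big(R^4\,4^{-\ell^{1/10}}\big).$$

This is false for large $\ell$, which proves the claim.

(ii) Condition on $a_1,\dots,a_R$ and take the least $r$ given by (i). Consider the indices $i=\nu(R+1)<\ell/5$ with $\nu\ge2$, and put $j=i-r$. Then $j>(\nu-1)(R+1)$ and $2j>i$.

By the expansion preceding Eq. (6), changing $a_j$ from $0$ to $1$ changes $\theta_i$ by exactly $\tau_r$, whatever the other digits are. So at least one of the two values of $a_j$ gives $\|\theta_i\|\ge\delta/2$.

This event is determined by $a_1,\dots,a_i$. Given the digits up to $(\nu-1)(R+1)$, it has probability at least $\ell^{-1/20}$. There are at least $c\ell^{9/10}$ indices $i$. Comparison with a binomial variable shows that at least $c\ell^{17/20}$ of these events occur, except with probability $\exp(-c\ell^{17/20})$.

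Since $\delta^2\ge c\ell^{-3/5}$, a union bound over the at most $Q^3\ell$ choices of $q$, $h$, and $\alpha,\beta$ modulo $1$ proves Eq. (A1).

(iii) Fix $a_1,\dots,a_J$ satisfying Eq. (A1). If a digit $a$ takes each value with probability at least $\ell^{-1/20}$, then

$$\big|\mathbb E\,e^{2\pi\mathrm i\,a\theta}\big|\le\exp\big(-4\ell^{-1/20}\|\theta\|^2\big).$$

Let $h=\ell-m$. By Eq. (6), the digit $a_{\ell-i}$ enters $\alpha u_\ell+\beta u_m$ with coefficient $\theta_i$. For $\alpha\notin\mathbb Z$, independence therefore gives

$$\big|\mathbb E\,e^{2\pi\mathrm i(\alpha u_\ell+\beta u_m)}\big|\le e^{-c\ell^{1/5}}\le Q^{-2}.\tag{A2}$$

If $\alpha\in\mathbb Z$ and $\beta\notin\mathbb Z$, we use the digits $a_{m-i}$ instead. Their indices exceed $J$, and Eq. (A1) for the pair $(\beta,0)$ gives the same bound. Setting $k$ digits to zero removes at most $k/4=o(\ell^{1/4})$ from the sum in Eq. (A1), so the bound survives this too. Fourier inversion modulo $q$ now gives both versions of Eq. (8).

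For Eq. (7), take $\beta=0$. The digits used then have indices above $4\ell/5$, so Eq. (A2) holds under the conditioning in Eq. (7). Since $Q^{-2}\le\sigma$, Fourier inversion completes the proof.

## Appendix B: Derivation of the labeling property (L)

We use the notation of Sec. VI and the following result of Matomäki and Radziwiłł (Theorem 1 of Ref. [9]).

*There are absolute constants $C,C'$ such that, for every multiplicative $\phi:\mathbb N\to[-1,1]$, every $2\le h\le Y$, and every $\delta>0$,*

$$\Big|\frac1h\sum_{x\le m\le x+h}\phi(m)-\frac1Y\sum_{Y\le m\le2Y}\phi(m)\Big|\le\delta+C'\frac{\ln\ln h}{\ln h}$$

*for all integers $x\in[Y,2Y]$ apart from at most*

$$CY\Big(\frac{(\ln h)^{1/3}}{\delta^2h^{\delta/25}}+\frac1{\delta^2(\ln Y)^{1/50}}\Big)$$

*exceptions.*

Put

$$h=\lceil e^{1/\varepsilon^2}\rceil,\qquad M=2^{f-b-2},\qquad B'=\lfloor(1-1/t)(B-1)\rfloor.$$

We have $2^f\ge4^{1/\varepsilon^2}$ and $2^b\le t\le e^{1/\varepsilon}$. Hence, for large $n$,

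$$M>2t^2h,\qquad\varepsilon h/3>t^2,\qquad2^{2f-3}\le MB'<2^{2f-2}.\tag{B1}$$

(i) *The random choice.* Choose integers $X_0\in[0,\varepsilon2^L)$ and $r_{ij}\in[0,MB')$ independently and uniformly. We will set $X_{ij}=r_{ij}+c_{ij}$, with corrections $0\le c_{ij}\le h$. Then $X_{ij}<2^{2f-1}$, as required.

Call $i+j-2$ the *level* of a cell, and visit the cells in a fixed order of nondecreasing level. At $(i,j)$, let $V_{ij}$ be the value of Eq. (14) with $c_{ij}=0$, so that $P_{ij}=V_{ij}-c_{ij}$.

Choose the least correction for which $P_{ij}$ has a prime factor above $y$ that is neither in $\mathcal F$ nor an earlier label. That prime becomes the label. If there is no such correction, put $c_{ij}=0$ and assign no label. Later choices do not change $P_{ij}$.

(ii) *The starting values are spread out.* Fix a cell and write $T=T_{ij}$ and $K=i+j-2$. We show that, despite the earlier corrections,

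$$\max_V\Pr[V_{ij}=V]=O\Big(\frac1{\varepsilon T}\Big).\tag{B2}$$

Choose a monotone path of cells from $(1,1)$ to $(i,j)$, with one cell at each level $0,\dots,K$. Condition on all the $r$ off the path. Condition also on the residues modulo $M$ of the $r$ on the path, except the last.

Since $K<2t$ and $B'/B\ge1-2/t$, there remain at least

$$\varepsilon2^L\,(B')^K\,MB'\ge c\,\varepsilon T$$

equally likely outcomes. It suffices to show that they give different values of $V_{ij}$.

Outcomes with different $X_0$ do so, because the last sum in Eq. (14) lies in $[0,2^{2f}B^K)$. Otherwise, let $\nu$ be the first level at which two outcomes differ. All terms of lower level agree, including their corrections. If $\nu=K$, only the term $r_{ij}$ differs, and we are done.

Suppose that $\nu<K$. A level has at most $t$ cells, so the totals of the level-$\nu$ terms differ by at least $(M-th)B^{K-\nu}$. The totals of all higher levels differ by less than

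$$(MB'+th)\,\frac{B^{K-\nu}}{B-1}\le\Big(M-\frac Mt+th\Big)B^{K-\nu}.$$

By Eq. (B1), this is smaller than the difference at level $\nu$. Equation (B2) follows.

(iii) *Most starting values admit a label.* Let $\phi$ be the indicator of the integers with no prime factor above $y$, and take $Y=T/2$. By Eq. (15), an integer up to $T$ has at most one prime factor above $y$. By Mertens' theorem, the number of integers in $[Y,2Y]$ with such a factor is at least

$$\sum_{y<p\le T/4}\frac T{4p}\ge\frac T4\Big[\ln\frac{1+2\varepsilon}{1+\varepsilon}-O\Big(\frac1{\ln n}\Big)\Big]=\Big(\frac12-o(1)\Big)\varepsilon Y.$$

Apply the quoted theorem with $\delta=\varepsilon/10$. Here $\ln\ln h/\ln h=o(\varepsilon)$ and $h^{\delta/25}\ge(\ln n)^{1/250}$. So, for all but $O(T(\ln n)^{-1/300})$ integers $x\in[T/2,T]$, the interval $[x,x+h]$ contains at least $\varepsilon h/3$ integers with a prime factor above $y$. These primes are distinct, because $y>h$.

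The number of $x\in[T/2,T]$ for which the interval contains a multiple of a prime in $\mathcal F$ is $O(hnt^2T/y)$. This is also $O(T(\ln n)^{-1/300})$.

Every remaining interval offers more than $t^2$ distinct primes above $y$ and outside $\mathcal F$. At least one of them is not yet a label in this block, whatever the earlier choices were.

Now take $x=V_{ij}-h$, which lies in $[T/2,T]$ by Eq. (15). By Eq. (B2), the cell fails to receive a label with probability

$$O\big(\varepsilon^{-1}(\ln n)^{-1/300}\big)=O(\varepsilon).$$

This bound is uniform over the cells. Weighting the cells by their probabilities of occurrence, the expected total weight of the unlabeled cells is $O(\varepsilon)$. Some choice of $X_0$ and the $r_{ij}$ achieves this bound, which proves (L).
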